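\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\bv}{\mathbf v}
\begin{document}
\title{A Projection Order Law for the Combination of APA and ZA-APA with White Gaussian Input and Small Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a system with $K$ active taps out of $L$, the existing model of the combination of the affine projection algorithm (APA) and its zero attracting version (ZA-APA) predicts that ZA-APA lowers the error of APA by a factor of order at most $\sqrt{L/K}$, whatever the projection order $M$. We analyze the exact recursions for large $L$, white Gaussian input, noise variance $\sigma^2$, a constant mixing parameter, regularization at most $L$, and step size $\mu\le c/M$. For every attraction strength, the worst-case steady state mean square deviation of the combination is at least of order
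\[
\sigma^2\frac KM\ln(1+\theta),\qquad \theta=\frac{\mu M^2}{\sqrt{KL}} .
\]
This holds for independent regressors with $M\le L/4$ and for a tapped delay line with $M\le L/\ln^5L$. If the step size and the regularization are at least $L^{-5}$, a tuned ZA-APA alone attains this order for independent regressors whenever $M\ge\ln L$, and on a delay line whenever $\theta$ exceeds a fixed power of $L$. For independent regressors we also identify an asymptotic regime in which the optimal constant is $4$. In these ranges the predicted square root limit is therefore valid for $M\le\sqrt{KL}$, while higher projection orders can exceed it by an unbounded factor.
\end{abstract}

\section{Introduction}
Echo paths and multipath channels often have a few significant taps in a long impulse response. A cheap way to use this structure in an adaptive filter is to pull every coefficient towards zero by a fixed amount $\rho$ at each iteration. This gives ZA-LMS \cite{cgh} and, when the last $M$ regressors are reused in each update, ZA-APA \cite{meng}. The attraction suppresses noise on the inactive taps but biases the active ones, so a value of $\rho$ that suits one sparsity level is harmful at another. Convex combinations \cite{afs} of an attracting and a non-attracting filter were proposed as a remedy, for LMS in \cite{das} and for APA by Gogineni and Chakraborty \cite{gc}.

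The steady state theory of these filters rests on approximations. The ZA-LMS analyses in \cite{su,crsb} take the weights to be Gaussian and independent of the regressor. Rules for choosing $\rho$ have since been derived for ZA-NLMS \cite{ajw} and ZA-APA \cite{rad}. The analysis in \cite{gc}, which is the closest to ours, combines the Gaussian and independence approximations with Slock's input model \cite{slock}. It finds that the useful range of $\rho$ depends on $M$. Its formulas nevertheless imply that the gain of ZA-APA over APA is $O(\sqrt{L/K})$ for every $M$ (see Section VI). Independence is a doubtful assumption here, because consecutive updates share $M-1$ samples even when the regressors are independent.

In this paper we determine how the best error of the combination depends on $M$, for white Gaussian input and $\mu M$ below a constant, without these approximations. The mechanism is as follows. Data reuse spreads the effect of a noise sample over $M$ iterations. For small $M$, the noise driving an inactive tap is much stronger than the best attraction, and the tap diffuses around zero. For large $M$, the attraction exceeds the noise most of the time and holds the tap near zero. The parameter $\theta=\mu M^2/\sqrt{KL}$ governs the transition. We prove a lower bound across the transition, a matching upper bound for independent regressors, and an upper bound for the delay line that matches when $\theta$ is a power of $L$. We are not aware of an earlier description of this transition, or of an earlier lower bound for the exact ZA-APA recursion.

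Several ideas come from other settings. Averaging gradients before thresholding is known to promote sparsity \cite{xiao}, and other sparse adaptive filters use sliding windows \cite{kst}. The conflict between noise and large signal bias is a known source of lower bounds for the lasso \cite{bellec}. Our main upper bound adapts the leave-one-out method \cite{ek,mwcc}. The delay line bound uses the usual cone argument for the lasso \cite{brt} and is related to the analysis of zero attraction on a fixed batch of data in \cite{wgc}.

\section{Problem Formulation and Main Results}
We observe $d_n=u_n^Th+v_n$ for $n\in\mathbb Z$. The system $h\in\mathbb R^L$ has a support $S$ of size at most $K$, where $1\le K\le L$. The noise $v_n$ is i.i.d.\ $N(0,\sigma^2)$ and independent of the input. Let $U_n=[u_n,\dots,u_{n-M+1}]$, and let $\mathbf d_n,\bv_n\in\mathbb R^M$ collect the corresponding outputs and noise samples. The two filters of \cite{gc} start from $w_{l,0}=0$ and follow
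\begin{equation}\label{alg}
w_{l,n+1}=w_{l,n}+\mu U_n(\varepsilon I+U_n^TU_n)^{-1}(\mathbf d_n-U_n^Tw_{l,n})-\rho_l\sgn(w_{l,n}),
\end{equation}
with $\rho_1=0$ (APA), $\rho_2=\rho$ (ZA-APA) and $\sgn(0)=0$.

\subsection{Assumptions and Definitions}
Throughout, $0<\varepsilon\le L$ and $L$ exceeds an absolute constant. We use two input models.
\begin{itemize}
\item[(I)] \emph{Independent regressors}: the $u_n$ are i.i.d.\ $N(0,I_L)$, and $M\le L/4$.
\item[(D)] \emph{Delay line}: $u_n=[u(n),\dots,u(n-L+1)]^T$ with i.i.d.\ $N(0,1)$ samples, and $M\le L/\ln^5L$.
\end{itemize}
For a random sequence $y_n$, put $\|y\|_*^2=\limsup_NN^{-1}\sum_{n=0}^{N-1}E\|y_n\|^2$. This defines a shift invariant seminorm. The steady state mean square deviation with mixing parameter $\lambda$, and its best guaranteed value, are
\[
J(h,\rho,\lambda)=\|\lambda w_1+(1-\lambda)w_2-h\|_*^2,\qquad
J^\star=\inf_{\rho\ge0}\ \sup_{\|h\|_0\le K}\ \inf_{\lambda\in\mathbb R}J(h,\rho,\lambda).
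\]
Under (I), $J$ is also the excess mean square error, since $u_n$ is independent of $w_{l,n}$.

In $J^\star$, the attraction may be tuned to $K$, and $\lambda$ may be tuned to $h$ itself and need not lie in $[0,1]$. It is customary to treat an adaptive $\lambda(n)\in[0,1]$ as independent of the filter errors, and the second moments of these errors as convergent \cite{afs,gc}. With that convention an adaptive mixer has error at least $\inf_\lambda J$. Our theorems concern constant $\lambda$.

We write
\[
\nu=\mu M,\qquad T=\frac L\nu,\qquad \theta=\frac{\mu M^2}{\sqrt{KL}}=\frac MT\sqrt{\frac LK}.
\]
Here $T$ is the nominal time constant of APA. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise. The number $\nu_0$ is a sufficiently small absolute constant.

\subsection{Main Results}
\begin{theorem}\label{t1}
Under (I) or (D), if $\nu\le\nu_0$, then $J^\star\ge c\,\sigma^2(K/M)\ln(1+\theta)$.
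\end{theorem}

\begin{theorem}\label{t2}
Assume (I), $\nu\le\nu_0$, $M\ge\ln L$ and $\mu,\varepsilon\ge L^{-5}$. There is a $\rho\asymp\sigma\mu\sqrt{M\ln(1+\theta)}/L$ such that, for every $K$-sparse $h$ and every $N\ge T$,
\[
\frac1T\sum_{N-T<n\le N}E\|w_{2,n}-h\|^2\le C\sigma^2\frac KM\ln(1+\theta)+Ce^{-cN/T}\|h\|^2 .
\]
Consequently $J^\star\asymp\sigma^2(K/M)\ln(1+\theta)$.
\end{theorem}

\begin{theorem}\label{t3}
Consider a sequence of problems that satisfy the hypotheses of Theorem \ref{t2}, with $\theta\to\infty$ and $\nu,\ M/L,\ \varepsilon/L\to0$. Then
\[
J^\star=(4+o(1))\,\sigma^2\frac KM\ln\theta ,
\]
and this value is attained with $\lambda=0$. The lower bound also holds with (D) in place of (I).
\end{theorem}

\begin{theorem}\label{t4}
Assume (D), $M\ge K\ln^5L$, $\nu\le K$ and $\varepsilon\ge L^{-5}$. There is a $\rho$ such that $J(h,\rho,0)\le C\sigma^2(K/M)\ln L$ for every $K$-sparse $h$.
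\end{theorem}

If $\nu\le\nu_0$ and $\theta\ge L^{\alpha}$ for a fixed $\alpha>0$, then $M\ge L^\alpha K$. For large $L$, Theorems \ref{t1} and \ref{t4} then match within a factor $C/\alpha$.

\subsection{Preliminaries}
By scaling we take $\sigma=1$. Define
\[
G_n=(\varepsilon I+U_n^TU_n)^{-1},\qquad P_n=U_nG_nU_n^T,\qquad z_n=U_nG_n\bv_n .
\]
Then $0\preceq P_n\preceq I$, $\tr P_n\le M$ and $\|z_n\|\le\|G_n\|^{1/2}\|\bv_n\|$. The ZA-APA error $x_n=w_{2,n}-h$ satisfies
\begin{equation}\label{err}
x_{n+1}=(I-\mu P_n)x_n+\mu z_n-\rho s_n,\qquad s_n=\sgn(h+x_n).
\end{equation}
Let $\Phi_{n,t}=(I-\mu P_{n-1})\cdots(I-\mu P_t)$, with $\Phi_{n,n}=I$. The typical size of an entry of $\mu z_n$ is $\eta=\mu\sqrt M/L$. We will often use
\begin{equation}\label{id}
\eta^2T^2=\frac1M,\qquad LM\eta^2=\frac\nu T,\qquad LM^2\eta^2=\frac KM\theta^2,\qquad \frac MT\le\nu .
\end{equation}
For $0\preceq Q\preceq I$, expanding the square gives
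\begin{equation}\label{en}
\|(I-\mu Q)y-g\|^2\le\|y\|^2-2\mu(1-\mu)\,y^TQy-2y^Tg+2\|g\|^2 .
\end{equation}
In all our results $\mu\le1/2$, so $2\mu(1-\mu)\ge\mu$.

We use two published facts.
\begin{itemize}
\item[(F1)] \cite[Thm.~II.13]{ds} For $l\ge M$, the singular values of an $l\times M$ standard Gaussian matrix lie within $\sqrt M+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$.
\item[(F2)] \cite[Thm.~4.1]{kmr} Let $\Psi$ consist of $m$ fixed rows of an $l\times l$ circulant matrix generated by i.i.d.\ $N(0,1)$ variables, and let $\delta,p\in(0,1)$. If $m\ge C\delta^{-2}k\max\{\ln^2k\ln^2l,\ln(1/p)\}$, then with probability at least $1-p$, all $k$-sparse $y$ satisfy $\big|\|\Psi y\|^2/m-\|y\|^2\big|\le\delta\|y\|^2$.
\end{itemize}
Under (D), reversing the columns of $U_n$ or of $U_n^T$ gives a submatrix of such a circulant matrix with $l=L+M-1$.

\begin{lemma}\label{input}
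Under (I) or (D) the following hold.
\begin{itemize}
\item[(a)] $\bar p:=E\tr P_n/M\ge1/10$, and $\bar p\to1$ if $M/L\to0$ and $\varepsilon/L\to0$.
\item[(b)] $\sum_{t=1}^mE\tr(P_0P_t)\le200M^2(1+m/L)$ for all $m$.
\item[(c)] $E\|\Phi_{n,0}\|^4$ decays geometrically, and $\limsup_nE\|x_n\|^2$ has a finite bound that does not depend on $h$.
\end{itemize}
\end{lemma}
\begin{proof}
By (F1) or (F2), $U_n^TU_n\succeq(L/8)I$ with probability at least $1-1/L$. If $M/L\to0$, then $1/8$ can be replaced by any fixed number below $1$. This gives (a).

On the same event $P_n\preceq(8/L)U_nU_n^T$, so $E\tr(P_0P_t)\le64L^{-2}E\|U_0^TU_t\|_F^2+2M/L$. In both models $E(u_j^Tu_k)^2$ equals $L$ for $j\ne k$ and is at most $3L^2$ for $j=k$. Hence $\sum_{t=1}^mE\|U_0^TU_t\|_F^2\le mM^2L+3M^2L^2$, which gives (b).

Any $L$ consecutive regressors are almost surely independent as vectors, because their determinant is a nonzero polynomial. A vector whose norm is preserved by $\Phi_{L,0}$ is orthogonal to all of them, so $\|\Phi_{L,0}\|<1$ almost surely. Products over blocks separated by $L+M$ steps are independent, which gives geometric decay. The last claim follows from $x_n=-\Phi_{n,0}h+\sum_{t=0}^{n-1}\Phi_{n,t+1}(\mu z_t-\rho s_t)$ and H\"older's inequality.
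\end{proof}

\section{Lower Bound for the Combination}
Fix $\rho$ and $\lambda$, and define $\tau$ by $|1-\lambda|\rho=\tau\eta$. The error $x^c_n$ of the combination satisfies
\begin{equation}\label{comb}
x^c_{n+1}=(I-\mu P_n)x^c_n+\mu z_n-g_n,\qquad\|g_n\|_\infty\le\tau\eta .
\end{equation}
We show that a large $\tau$ causes bias and that a small $\tau$ cannot cancel the noise. In this section $\nu\le\nu_0$.

\subsection{Bias of the Active Taps}
The signs of the inactive taps are correlated with $P_n$ and might offset the bias. To rule this out, we run the filter on $h$ and on $-h$ with the same input and noise.

\begin{lemma}\label{bias}
For each $\rho$ there is a $K$-sparse $h$ such that $J(h,\rho,\lambda)\ge(1-3\nu)^2K\tau^2/M$ for all $\lambda$.
\end{lemma}
\begin{proof}
We may assume $\rho>0$. Averaging over supports and signs yields an $e\in\{0,\pm1\}^L$ with $K$ nonzero entries and $E\,e^TP_ne\le KM/L$. Take $h=Ae$ with $A$ large. Let $\tilde x_n,\tilde s_n$ be the ZA-APA error and sign vector for the system $-h$, and put $\delta_n=x_n-\tilde x_n$. Then
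\begin{equation}\label{diff}
\delta_{n+1}=(I-\mu P_n)\delta_n-\rho(s_n-\tilde s_n).
\end{equation}
Let $D=\|P^{1/2}\delta\|_*^2$. We have $e^T(s_n-\tilde s_n)\ge2K-2(\|x_n\|^2+\|\tilde x_n\|^2)/A^2$. Multiply \eqref{diff} by $e^T$, take expectations and average over time. Lemma \ref{input}(c) and the Cauchy--Schwarz inequality give, as $A\to\infty$,
\[
2\rho K-o(1)\le\mu\sqrt{KM/L}\,\sqrt D,\qquad\text{that is,}\qquad \mu D\ge4K\rho^2T-o(1).
\]
Since $\sgn$ is monotone, the inactive taps contribute nonnegatively to $\delta_n^T(s_n-\tilde s_n)$. This product is therefore at least $-2\sqrt K\|\delta_n\|$. Averaging \eqref{en} gives
\[
2(1-\mu)\mu D\le4\rho\sqrt K\,\|\delta\|_*+8\rho^2L .
\]
Together these bounds give $\|\delta\|_*\ge2\sqrt K\rho T(1-\mu-\nu/K)-o(1)$. Fix $A$ so that $\|\delta\|_*\ge2(1-3\nu)\sqrt K\rho T$.

The APA errors for $h$ and $-h$ differ by $2\Phi_{n,0}h$, which tends to zero in mean square. Reversing the sign of the noise shows that $J(-h,\rho,\lambda)=J(h,\rho,\lambda)$. Hence $|1-\lambda|\,\|\delta\|_*\le2\sqrt{J(h,\rho,\lambda)}$, and \eqref{id} completes the proof.
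\end{proof}

\subsection{Noise That the Attractor Cannot Cancel}
\begin{lemma}\label{noise}
Let $J=J(h,\rho,\lambda)$ for any $h$, and let $\gamma\sim N(0,1)$. There are absolute constants $c_1,c_2>0$ such that, for integers $m$,
\begin{align}
9J&\ge Lm^2\eta^2\,E\Big(\bar p\sqrt{\tfrac M{M+m}}\,|\gamma|-\tau\Big)_+^2&&\text{if }1\le m\le M,\label{short}\\
2\sqrt J&\ge\eta\sqrt L\,\big(c_2\sqrt{mM}-m\tau\big)&&\text{if }M\le m\le c_1T.\label{long}
\end{align}
\end{lemma}
\begin{proof}
The updates at times $n,\dots,n+m-1$ involve $m+M-1$ samples. Collect their noise values in $\bv$ and their regressors in the columns of $\mathcal U$. For any matrix $W$ that depends only on the input, Cauchy--Schwarz gives
\begin{equation}\label{cs}
E\|W\bv\|^2=E\|W\|_F^2\ge\frac{\big(E\tr(W\mathcal U^T)\big)^2}{(m+M)L}.
\end{equation}
Note that substituting $\mathcal U^Ty$ for $\bv$ turns $z_t$ into $P_ty$. Sums over $t$ below run over these $m$ updates.

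For \eqref{short}, write $Z_n=\mu\sum_tz_t=W\bv$, so that $W\mathcal U^T=\mu\sum_tP_t$. By \eqref{comb},
\[
Z_n-\sum_tg_t=x^c_{n+m}-x^c_n+\mu\sum_tP_tx^c_t .
\]
The right side has seminorm at most $3\sqrt J$, and $Z_n$ is stationary. Hence $\sum_iE(|Z_{n,i}|-m\tau\eta)_+^2\le9J$. Given the input, each $Z_{n,i}$ is centered Gaussian. By \eqref{cs}, its variance, averaged over $i$ and the input, is at least $m^2\eta^2\bar p^2M/(M+m)$. For $a\ge0$, the function $y\mapsto(\sqrt y\,|\gamma|-a)_+^2$ is nondecreasing and convex. Jensen's inequality gives \eqref{short}.

For \eqref{long}, take instead $W\bv=\mu\sum_t\Phi_{n+m,t+1}z_t$. Telescoping gives $W\mathcal U^T=I-\Phi_{n+m,n}$. Since all $\Phi$ are contractions, \eqref{comb} gives
\begin{equation}\label{resp}
(E\|W\bv\|^2)^{1/2}\le2\sqrt J+m\tau\eta\sqrt L .
\end{equation}
It remains to bound the trace. Take $n=0$ and write $\Phi_t=\Phi_{t,0}$. For every $y$,
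\begin{equation}\label{diss}
\mu\sum_{j<t}\|P_j^{1/2}\Phi_jy\|^2\le\|y\|^2-\|\Phi_ty\|^2 .
\end{equation}
Also $I-\Phi_t=\mu\sum_{j<t}P_j\Phi_j$. Cauchy--Schwarz and \eqref{diss} therefore give $(I-\Phi_t)(I-\Phi_t)^T\preceq\mu\sum_{j<t}P_j$. By Lemma \ref{input}, for $t<m$,
\[
E\|P_t^{1/2}\Phi_t\|_F^2\ge\tfrac12E\tr P_t-\mu\sum_{j<t}E\tr(P_tP_j)\ge\frac M{20}-200M\Big(\nu+\frac mT\Big)\ge\frac M{40},
\]
provided that $\nu_0\le c_1:=1/16000$. Expanding $\|I-\Phi_m\|_F^2\ge0$ shows that $2\tr(I-\Phi_m)\ge L-\|\Phi_m\|_F^2$. Summing \eqref{diss} over an orthonormal basis now gives $E\tr(I-\Phi_m)\ge\nu m/80$. Inserting this in \eqref{cs} and \eqref{resp} proves \eqref{long}.
\end{proof}

\subsection{Proofs of the Lower Bounds}
\begin{proof}[Proof of Theorem \ref{t1}]
Take $h$ from Lemma \ref{bias} and any $\lambda$. Suppose first that $\theta\le c_1$, and put $k=\lfloor c_1/\theta\rfloor$. Then $kM\le c_1T$, because $\theta\ge M/T$. If $\tau\ge c_2/(2\sqrt k)$, Lemma \ref{bias} gives $J\ge cK\theta/M$. Otherwise \eqref{long} with $m=kM$ gives $J\ge c(K/M)\theta^2k\ge cK\theta/M$.

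If $\theta>c_1$, we use the elementary bound
\begin{equation}\label{tail}
E(a|\gamma|-\tau)_+^2\ge ca^2\exp\big(-(2+\tau/a)^2/2\big),\qquad a>0 .
\end{equation}
Lemma \ref{bias} and \eqref{short} with $m=M$ give $J\ge c(K/M)(\tau^2+\theta^2e^{-C\tau^2})$. If $C\tau^2\ge\ln(1+\theta)$, the first term suffices. Otherwise the second is at least $\theta^2/(1+\theta)\ge c\ln(1+\theta)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{t3}]
Fix a small $\beta>0$. If $\tau\ge2(1-2\beta)\sqrt{\ln\theta}$, Lemma \ref{bias} gives $J\ge(4(1-2\beta)^2-o(1))(K/M)\ln\theta$. Otherwise apply \eqref{short} with $m=\lceil\beta M\rceil$. Since $M\ge\theta\to\infty$ and $\bar p\to1$, the coefficient of $|\gamma|$ is eventually at least $1-\beta$. By \eqref{tail}, $JM/K$ then exceeds a fixed positive power of $\theta$, uniformly in these $\tau$. Let $\beta\to0$.
\end{proof}

\section{Mean Square Analysis of ZA-APA with Independent Regressors}
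Assume the hypotheses of Theorem \ref{t2}. Write \eqref{err} as
\[
x_{n+1}=x_n+\mu f_n-\rho s_n,\qquad f_n=z_n-P_nx_n=U_na_n,\qquad a_n=G_n(\bv_n-U_n^Tx_n).
\]
We first bound $\|f_n\|$, then decompose a single entry of $f_n$, and finally apply a Lyapunov function that is cubic near zero on the inactive taps.

Put $n_0=(n-M+1)_+$ and $n_1=(n-2M+2)_+$. The error $x_{n_0}$ is independent of $(U_n,\bv_n)$. From now on $\sum_t$ means $\sum_{t=n_0}^{n-1}$.

\subsection{Parameters and Norms}
Fix $\Lambda>1$ and $0<\beta\le1/4$. In this section constants may depend on $\Lambda$ and $\beta$, and $\nu$ is small in terms of them. For a tap $i$, let $r_t^T$ be row $i$ of $U_t$, and let $V_t$ consist of the other rows. Let $\cE_n$ be the event that, for all $i$ and all $n-M<t\le n$,
\[
\frac L\Lambda I\preceq V_t^TV_t\preceq\Lambda LI,\qquad\frac M\Lambda\le\|r_t\|^2\le\Lambda M,\qquad\|\bv_t\|^2\le\Lambda M .
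\]
We require $\Pr(\cE_n^c)\le L^{-100}$. By (F1), chi-square tail bounds and $M\ge\ln L$, a large absolute $\Lambda$ achieves this. In the setting of Theorem \ref{t3} we eventually have $M\ge\sqrt L$, and $M/L\to0$, so every fixed $\Lambda>1$ eventually achieves it.

Set
\begin{gather*}
\Gamma=\frac{\Lambda^{3/2}}{1-\nu}+3\Lambda^{5/2}\sqrt{\frac ML},\qquad
k_0=\Big(\Lambda^2+\frac{\Lambda\varepsilon+M}L\Big)^{-1},\qquad
\tau=\frac{2\Gamma\sqrt{\ln(1+\theta)}}{1-2\beta},\\
\rho=\tau\eta,\qquad b=\rho T,\qquad F=Kb^2=\frac KM\tau^2,\qquad F_0=\frac KM\min(1,\theta).
\end{gather*}
Then $L^{-7}\le F_0\le F$, $\rho\le C$ and $M\rho\le L\rho=\nu b$.

Fix a horizon $N$. Let $q=1-\beta^2k_0/T$ and $\pi_n=(1-q)q^{N-n}$, and define
\[
\|y\|_\pi^2=\sum_{n=0}^N\pi_nE\|y_n\|^2,\qquad\cJ=\|x\|_\pi^2+F+q^N\|h\|^2 .
\]
All such norms below are finite, since $N$ is finite and $\varepsilon>0$. Because $q^{-2M}\le2$, we have
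\begin{equation}\label{shift}
\Big\|\sum_ty_t\Big\|_\pi\le2M\|y\|_\pi,\qquad\|x_{n_0}\|_\pi^2+\|x_{n_1}\|_\pi^2\le C\cJ .
\end{equation}

Call a sequence $Q_n$ \emph{moderate} if $|Q_n|\le CL^3\|x_{n_1}\|+W_n$ with $EW_n^4\le CL^{24}$. Each step of ZA-APA increases the norm of the error by at most $\mu\|\bv_t\|/\sqrt\varepsilon+\rho\sqrt L$. Hence $\|x_n\|$, $\|z_n\|$ and $\|f_n\|$ are moderate. The event $\cE_n$ is independent of $x_{n_1}$, so every moderate sequence satisfies
\begin{equation}\label{bad}
\|Q\,1_{\cE^c}\|_\pi^2\le CL^{-94}\cJ+CL^{-38}\le CL^{-31}\cJ .
\end{equation}

We also need a comparison principle. Suppose that $\delta_{n_0}=0$ and
\[
\delta_{t+1}=(I-\mu Q_t)\delta_t-g_t+\iota_t,\qquad 0\preceq Q_t\preceq I,\quad\delta_t^Tg_t\ge0,\quad\|g_t\|^2\le4\rho^2L .
\]
By \eqref{en}, $\|\delta_{t+1}\|\le(\|\delta_t\|^2+8\rho^2L)^{1/2}+\|\iota_t\|$. Induction gives
\begin{equation}\label{cmp}
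\|\delta_n\|\le3\rho\sqrt{ML}+\sum_t\|\iota_t\| .
\end{equation}
By monotonicity of $\sgn$, this applies when $\delta_t$ is the difference of two weight vectors and $g_t$ is the difference of their attraction terms.

\subsection{Size of the Projection Step}
\begin{lemma}\label{step}
The sequence $B_n=\big(\sqrt{L/M}\,\|f_n\|-\Lambda/(1-\nu)\big)_+$ satisfies $\|B\|_\pi^2\le C\cJ$.
\end{lemma}
\begin{proof}
Let $\bar x_n$ be the result of applying the map $y\mapsto y-\rho\sgn(h+y)$ to $x_{n_0}$ a total of $n-n_0$ times. By \eqref{cmp}, $\|x_n-\bar x_n\|\le3\rho\sqrt{ML}+\mu\sum_t\|f_t\|$. On $\cE_n$ we have $\|z_n\|\le\Lambda\sqrt{M/L}$. Since $\|f_n\|\le\|z_n\|+\|P_n\bar x_n\|+\|x_n-\bar x_n\|$, it follows that
\begin{equation}\label{ren}
B_n\le\sqrt{L/M}\,\big(\|z_n\|1_{\cE_n^c}+\|P_n\bar x_n\|\big)+3\rho L+\mu\sum_tB_t .
\end{equation}
The vector $\bar x_n$ is independent of $P_n$, and $EP_n\preceq(M/L)I$ by rotation invariance. Thus $E\|P_n\bar x_n\|^2\le(M/L)E\|\bar x_n\|^2$. An inactive entry satisfies $|\bar x_{n,i}|\le\max(|x_{n_0,i}|,\rho)$, and an active entry moves by at most $M\rho$. Hence $\|\bar x_n\|\le\|x_{n_0}\|+2\sqrt F$. Taking norms in \eqref{ren} gives $\|B\|_\pi\le C\sqrt\cJ+2\nu\|B\|_\pi$.
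\end{proof}

\subsection{The Update of a Single Tap}
Write $\Delta_n=x_{n+1}-x_n$. In the next lemma, $\chi+\xi$ is the centered noise on a tap, and $\xi$ is the part that is too large for the attractor to absorb.

\begin{lemma}\label{tap}
For all $n\ge0$ and all $i$ there is a decomposition
\begin{equation}\label{dec}
\mu f_{n,i}=\chi_{n,i}+\xi_{n,i}-\kappa_{n,i}x_{n,i}+\chi'_{n,i}+R_{n,i}
\end{equation}
with the following properties.
\begin{itemize}
\item[(a)] $|\chi_{n,i}|\le(1-2\beta)\rho$, $|\chi'_{n,i}|\le\beta\rho$ and $k_0/T\le\kappa_{n,i}\le C/T$.
\item[(b)] $E[\chi_{n,i}\mid x_{n_0}]=E[\xi_{n,i}\mid x_{n_0}]=0$.
\item[(c)] $T\|R\|_\pi\le C(\nu\sqrt\cJ+\sqrt{F_0})$.
\item[(d)] There are $X_{n,i},Y_{n,i}\ge0$ with $|\xi_{n,i}|\le X_{n,i}+Y_{n,i}$ and $|\Delta_{n,i}|\le2\rho+X_{n,i}+Y_{n,i}$, such that
\[
EX_{n,i}^k\le\frac{C\eta^k}{(1+\theta)^2}\quad(k=2,4),\qquad M\|Y\|_\pi^2\le\frac{C\nu\cJ}T .
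\]
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: removing the tap.} Fix $n$ and $i$. A superscript $-$ denotes deletion of entry $i$. Put $H_t=(\varepsilon I+V_t^TV_t)^{-1}$. Starting from $x'_{n_0}=x^-_{n_0}$, run the filter without tap $i$:
\[
a'_t=H_t(\bv_t-V_t^Tx'_t),\qquad x'_{t+1}=x'_t+\mu V_ta'_t-\rho\sgn(h^-+x'_t).
\]
Let $\mathcal H$ be the $\sigma$-field generated by all noise samples and all input entries other than those of $r_n$. Then $x_{n_0}$, $H_n$ and $a'_n$ are $\mathcal H$-measurable, and $r_n\sim N(0,I_M)$ is independent of $\mathcal H$.

Put $\delta_t=x_t^--x'_t$, $\ell_t=x_{t,i}+f_{t,i}$ and $\omega_t=r_t^TH_tr_t$. From $U_t^TU_t=V_t^TV_t+r_tr_t^T$ and $f_{t,i}=r_t^Ta_t$ we obtain the identity
\begin{equation}\label{loo}
a_t=a'_t-H_tV_t^T\delta_t-H_tr_t\ell_t .
\end{equation}
Thus \eqref{cmp} applies with $Q_t=V_tH_tV_t^T$ and $\iota_t=-\mu V_tH_tr_t\ell_t$. On $\cE_n$ we have $\|V_tH_tr_t\|^2\le\omega_t\le\Lambda^2M/L$, and so
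\begin{equation}\label{del}
\|\delta_n\|\le3\rho\sqrt{ML}+\Lambda\mu\sqrt{M/L}\sum_t|\ell_t| .
\end{equation}

\emph{Step 2: the centered noise.} On $\cE_n$ we have $\|a_n\|\le\sqrt{\Lambda/L}\,\|f_n\|$, $\|H_nV_n^T\|\le\sqrt{\Lambda/L}$ and $\|H_nr_n\|\le\Lambda^{3/2}\sqrt M/L$. Hence \eqref{loo} and \eqref{del} give
\[
\frac{\mu\|a'_n\|}\eta\le\frac{\Lambda^{3/2}}{1-\nu}+\sqrt\Lambda\,(B_n+3\rho L)+\Lambda^{3/2}\Big(|\ell_n|+\mu\sum_t|\ell_t|\Big).
\]
Moreover $|\ell_t|\le\|x_t\|+B_t+2\Lambda\sqrt{M/L}$. So the $\mathcal H$-measurable variable $\alpha_{n,i}=(\mu\|a'_n\|-\Gamma\eta)_+$ satisfies, on $\cE_n$,
\[
\alpha_{n,i}\le C\eta\Big(b+\|x_n\|+B_n+\mu\sum_t(\|x_t\|+B_t)\Big).
\]
The reduced filter obeys the same one-step growth bound as the full one, so $\|a'_n\|\le\|\bv_n\|/\varepsilon+\|x'_n\|/\sqrt\varepsilon$ is moderate. Use Lemma \ref{step}, \eqref{shift}, \eqref{bad} and $\eta\ge L^{-6}$, and sum over $i$. This gives
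\begin{equation}\label{alpha}
M\|\alpha\|_\pi^2\le CML\eta^2\cJ=C\nu\cJ/T .
\end{equation}

Let $\zeta=\mu r_n^Ta'_n/(1+\omega_n)$. Define $\chi_{n,i}$ by clipping $\zeta$ at $\pm(1-2\beta)\rho$, and let $\xi_{n,i}=\zeta-\chi_{n,i}$. Given $\mathcal H$, both are odd functions of $r_n$. This proves (b).

Write $r_n^Ta'_n=\|a'_n\|\gamma_{n,i}$, where $\gamma_{n,i}\sim N(0,1)$ is independent of $\mathcal H$. Then
\[
|\xi_{n,i}|\le X_{n,i}+\alpha_{n,i}|\gamma_{n,i}|,\qquad X_{n,i}:=\Gamma\eta\big(|\gamma_{n,i}|-2\sqrt{\ln(1+\theta)}\big)_+ .
\]
The moment bounds on $X$ follow from $E(|\gamma|-y)_+^k\le e^{-y^2/2}E|\gamma|^k$. With \eqref{id} and \eqref{alpha} they give
\begin{equation}\label{xi}
M\|X\|_\pi\le C\sqrt{F_0},\qquad M\|\xi\|_\pi\le C(\sqrt{F_0}+\nu\sqrt\cJ).
\end{equation}

\emph{Step 3: the remainder.} Multiplying \eqref{loo} by $r_n^T$ and solving for $f_{n,i}$ gives
\[
\mu f_{n,i}=\zeta-\frac{\mu\omega_n}{1+\omega_n}x_{n,i}+\Theta,\qquad\Theta=-\frac{\mu r_n^TH_nV_n^T\delta_n}{1+\omega_n}.
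\]
On $\cE_n$, let $\kappa_{n,i}=\mu\omega_n/(1+\omega_n)$, and define $\chi'_{n,i}$ by clipping $\Theta$ at $\pm\beta\rho$. Outside $\cE_n$, let $\kappa_{n,i}=k_0/T$ and $\chi'_{n,i}=0$. In both cases \eqref{dec} defines $R_{n,i}$. Property (a) holds because $M/(\Lambda(\Lambda L+\varepsilon))\le\omega_n\le\Lambda^2M/L$ on $\cE_n$.

Put $Z_{t,i}=(\mu|f_{t,i}|-\rho)_+$. On $\cE_n$, \eqref{del} gives
\[
|\Theta|\le C\nu\rho+\frac CT\sum_t\big(\mu|x_{t,i}|+Z_{t,i}\big).
\]
For $C\nu\le\beta$, the last term alone bounds $|R_{n,i}|$ on $\cE_n$. Outside $\cE_n$ we apply \eqref{bad}, using $|\zeta|\le\|\bv_n\|/\sqrt\varepsilon+\|x'_n\|$ and $\nu/T\ge L^{-11}$. Thus
\[
T\|R\|_\pi\le C\nu\sqrt\cJ+CM\|Z\|_\pi .
\]
By \eqref{dec} and (a), $Z\le|\xi|+\kappa|x|+|R|$ entrywise. Since $M\le\nu T$, the resulting term $CM\|R\|_\pi$ can be absorbed on the left, and \eqref{xi} gives (c). Finally, (d) holds with $Y=\alpha|\gamma|+\kappa|x|+|R|$, by \eqref{alpha} and (c).
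\end{proof}

\subsection{The Lyapunov Inequality}
For $i\in S$ let $\phi_i(y)=y^2/2$. For $i\notin S$ define $\phi_i$ by
\[
\phi_i(0)=\phi_i'(0)=0,\qquad\phi_i''(y)=\beta^{-1}\min(1,|y|/b).
\]
Let $\mathcal V_n=\sum_i\phi_i(x_{n,i})$, so that $0\le\mathcal V_n\le\|x_n\|^2/(2\beta)$. Put $\psi_{n,i}=1$ for $i\in S$, and otherwise
\[
\psi_{n,i}=\min\big\{1,\ b^{-1}\max(|x_{n_0,i}|,|x_{n,i}|,|x_{n+1,i}|)\big\}.
\]
Then $\phi_i''\le\psi_{n,i}/\beta$ between these three points. Lemma \ref{tap}(d) gives $\|\Delta\|_\pi\le C\sqrt\cJ$. Since $Kb^2\le\cJ$, it follows that
\begin{equation}\label{psi}
\rho\|\psi\|_\pi\le C\sqrt\cJ/T .
\end{equation}
We substitute \eqref{dec} in the Taylor bound
\[
\phi_i(x_{n+1,i})-\phi_i(x_{n,i})\le\phi_i'(x_{n,i})(\mu f_{n,i}-\rho s_{n,i})+C\psi_{n,i}\Delta_{n,i}^2 .
\]

\emph{Drift terms.} Write $y=x_{n,i}$ and drop the indices. For an inactive tap, $\phi'(y)$ has the sign of $y$, and $|\phi'(y)|\ge y^2/(2\beta\max(b,|y|))$. Hence
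\[
\phi'(y)(\chi+\chi'-\kappa y-\rho s)\le-|\phi'(y)|\,\frac{\beta b+k_0|y|}T\le-\frac{k_0y^2}{2T}.
\]
For an active tap,
\[
y(\chi'-\kappa y-\rho s)\le\frac{(1+\beta)b|y|-k_0y^2}T\le-\frac{k_0y^2}{2T}+\frac{(1+\beta)^2b^2}{2k_0T}.
\]

\emph{Other terms.} We claim that the remaining terms, after taking expectations and summing over $i$ and over $n$ with weights $\pi_n$, total at most
\begin{equation}\label{rest}
\frac CT\big(\nu\cJ+\sqrt{F_0\cJ}\big).
\end{equation}
For $\phi'R$, this follows from $|\phi'(y)|\le|y|/\beta$ and Lemma \ref{tap}(c).

In the terms $\phi'\xi$, and in the terms $\phi'\chi$ of the active taps, Lemma \ref{tap}(b) allows us to subtract $\phi_i'(x_{n_0,i})$ from $\phi_i'(x_{n,i})$. The difference is at most $C\psi_{n,i}\sum_t|\Delta_{t,i}|$ in absolute value. The terms with $\chi$ therefore contribute at most
\[
CM\rho\sqrt K\,\big(\rho\sqrt K+\|X\|_\pi+\|Y\|_\pi\big).
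\]
This is within \eqref{rest}, because $\rho\sqrt K\le\sqrt\cJ/T$, $M\|X\|_\pi\le C\sqrt{F_0}$ and $M\|Y\|_\pi\le C\nu\sqrt\cJ$.

For the terms with $\xi$ and the second order terms, Lemma \ref{tap}(d) and $\psi\le1$ give, entrywise,
\begin{align*}
\psi_n|\Delta_t||\xi_n|&\le C\big(\rho^2\psi_n^2+\psi_n(\rho X_n+X_n^2+X_t^2)+Y_n^2+Y_t^2\big),\\
\psi_n\Delta_n^2&\le C\big(\rho^2\psi_n+\psi_nX_n^2+Y_n^2\big).
\end{align*}
By Cauchy--Schwarz and the moment bounds on $X$, their total is at most a constant times
\[
M\rho^2\|\psi\|_\pi^2+\rho^2\sqrt L\,\|\psi\|_\pi+M\|Y\|_\pi^2+M\sqrt L\,\|\psi\|_\pi\frac{\rho\eta+\eta^2}{1+\theta}.
\]
The first three terms are at most $C\nu\cJ/T$, by \eqref{psi} and Lemma \ref{tap}(d). By \eqref{psi}, \eqref{id} and $\tau^2\ge\min(1,\theta)$, the last is at most
\[
\frac{C\sqrt\cJ}T\sqrt{\frac KM}\,\frac\theta{1+\theta}\Big(1+\frac1\tau\Big)\le\frac{C\sqrt{F_0\cJ}}T .
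\]
This proves the claim.

Summation by parts gives
\[
\sum_{n=0}^N\pi_nE(\mathcal V_{n+1}-\mathcal V_n)\ge-\pi_0\mathcal V_0-(1-q)\sum_{n=0}^N\pi_nE\mathcal V_n\ge-\frac{\beta k_0}{2T}\big(q^N\|h\|^2+\|x\|_\pi^2\big).
\]
Combining this with the drift terms and \eqref{rest}, and multiplying by $2T/k_0$, we obtain
\begin{equation}\label{main}
(1-\beta)\|x\|_\pi^2\le\frac{(1+\beta)^2}{k_0^2}F+q^N\|h\|^2+C\big(\nu\cJ+\sqrt{F_0\cJ}\big).
\end{equation}

\subsection{Proofs of the Upper Bounds}
\begin{proof}[Proof of Theorem \ref{t2}]
Take $\beta=1/4$ and a large absolute $\Lambda$. Since $F_0\le F$ and $\nu$ is small, \eqref{main} implies
\begin{equation}\label{close}
\cJ\le C(F+q^N\|h\|^2).
\end{equation}
As $\pi_n\ge c/T$ for $N-T<n\le N$, this is the stated inequality.

Write $y_N$ for $\|x\|_\pi^2$ at horizon $N$. Then $\sum_{n\le N}E\|x_n\|^2=\sum_{n<N}y_n+y_N/(1-q)$, so $J(h,\rho,0)\le\limsup_Ny_N\le CF$. Theorem \ref{t1} gives the reverse bound on $J^\star$.
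\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{t3}]
Fix $\Lambda>1$ and $\beta$. Insert \eqref{close} in \eqref{main} and let $N\to\infty$. Along the sequence of problems, $\nu\to0$, $F_0/F\to0$, $\Gamma\to\Lambda^{3/2}$ and $k_0\to\Lambda^{-2}$. Hence, uniformly over $K$-sparse $h$,
\[
J(h,\rho,0)\le\Big(\frac{4\Lambda^7(1+\beta)^2}{(1-\beta)(1-2\beta)^2}+o(1)\Big)\frac KM\ln\theta .
\]
Let $\Lambda\to1$ and $\beta\to0$.
\end{proof}

\section{ZA-APA on a Tapped Delay Line}
On a delay line the rows of $U_n$ share their entries, so a tap cannot be removed as in Lemma \ref{tap}. Instead we choose $\rho$ large enough to dominate the noise on all taps at once.

\begin{proof}[Proof of Theorem \ref{t4}]
Take $\rho=C_0\eta\sqrt{\ln L}$. Call time $n$ \emph{good} if
\begin{itemize}
\item[(i)] $(L/2)I\preceq U_n^TU_n\preceq2LI$;
\item[(ii)] $\frac12\|y\|\le\|U_n^Ty\|/\sqrt M\le\frac32\|y\|$ for all $6400K$-sparse $y$;
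\item[(iii)] $\mu\|z_n\|_\infty\le\rho/2$.
\end{itemize}
Given an input that satisfies (i) and (ii), each $\mu z_{n,i}$ is centered Gaussian with standard deviation at most $3\eta$. By (F2), for a large absolute $C_0$, a time is good with probability at least $1-L^{-100}$.

At a good time $P_n\succeq U_nU_n^T/(3L)$. Also $x_n^Ts_n\ge\|x_n\|_1-2\sqrt K\|x_n\|$. So \eqref{en} gives
\begin{equation}\label{dl}
\|x_{n+1}\|^2\le\|x_n\|^2-\frac{\|U_n^Tx_n\|^2}{3MT}-\rho\|x_n\|_1+4\rho\sqrt K\|x_n\|+5\rho^2L .
\end{equation}
Sort the entries of $x_n$ by decreasing magnitude into blocks of size $6400K$. The norms of the blocks after the first sum to at most $\|x_n\|_1/(80\sqrt K)$. By (ii),
\[
\|U_n^Tx_n\|/\sqrt M\ge\tfrac12\|x_n\|-\|x_n\|_1/(40\sqrt K).
\]
Thus either $\|x_n\|_1\ge10\sqrt K\|x_n\|$ or $\|U_n^Tx_n\|^2\ge M\|x_n\|^2/16$.

Let $R_0=480\sqrt K\rho T$, and note that $L\le KT$. If $\|x_n\|\ge R_0$, one of the two subtracted terms in \eqref{dl} is at least $10\rho\sqrt K\|x_n\|$, while $5\rho^2L\le\rho\sqrt K\|x_n\|$. Hence $\|x_{n+1}\|\le\|x_n\|-\rho$. If $\|x_n\|<R_0$, then $\|x_{n+1}\|\le R_0+\frac32\rho\sqrt L\le2R_0$.

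It follows that, at all times, $y_n=(\|x_n\|-2R_0)_+/\rho$ satisfies
\[
y_{n+1}\le(y_n-1+Z_n)_+,\qquad Z_n=\big(1+\sqrt L+\mu\|z_n\|/\rho\big)1_{\{n\text{ is not good}\}} .
\]
Since $\mu/\rho\le L$ and $\|z_n\|\le L^{5/2}\|\bv_n\|$, H\"older's inequality gives $(EZ_n^8)^{1/8}\le CL^{4-100/16}\le L^{-2}$.

Let $S_m=Z_{n-1}+\dots+Z_{n-m}$, so that $ES_m\le m/2$. Within each residue class modulo $2L$ the $Z_t$ are i.i.d. Applying the eighth moment bound for independent sums to each class gives
\[
(E|S_m-ES_m|^8)^{1/8}\le C\sqrt{mL}\,L^{-2}\le\sqrt m .
\]
Therefore $E(S_m-3m/4)_+^2\le m^4/(m/4)^6=C/m^2$. For $n\ge4y_0$, iterating the recursion gives $y_n\le\max_{m\le n}(S_m-3m/4)_+$, so $Ey_n^2\le C$. We conclude that $J(h,\rho,0)\le CR_0^2\le C(K/M)\ln L$.
\end{proof}

\section{Discussion: The Gain over APA for Various Projection Orders}
Let $J_{\rm APA}=J(h,0,1)$. Its order for small step sizes is familiar from approximate analyses \cite{ss}. We verify it for the exact recursion.

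\begin{lemma}\label{apa}
Let $\nu\le\nu_0$. Then $J_{\rm APA}\ge c\sigma^2\nu$ under (I) or (D), and $J_{\rm APA}\le C\sigma^2\nu$ under (I).
\end{lemma}
\begin{proof}
The lower bound is \eqref{long} with $\tau=0$ and $m=\lfloor c_1T\rfloor$.

For the upper bound take $\rho=0$ and $J=\|x\|_*^2<\infty$. We have $E\|z_n\|^2\le E\tr(U_n^TU_n)^{-1}=M/(L-M-1)$. From $\|f_n\|\le\|z_n\|+\|P_nx_{n_0}\|+\mu\sum_t\|f_t\|$ we get $\|f\|_*^2\le C(M/L)(1+J)$. Also $\|x_n-x_{n_0}\|_*\le\nu\|f\|_*$. Now average \eqref{en} with $g=-\mu z_n$, using $E\,x_{n_0}^Tz_n=0$ and
\[
E\,x_n^TP_nx_n\ge\frac M{20L}E\|x_{n_0}\|^2-E\|x_n-x_{n_0}\|^2 .
\]
The result is $J\le C\nu(1+J)$.
\end{proof}

Under the hypotheses of Theorem \ref{t2} we therefore have
\begin{equation}\label{ratio}
\frac{J^\star}{J_{\rm APA}}\asymp\sqrt{\frac KL}\cdot\frac{\ln(1+\theta)}\theta .
\end{equation}

For comparison, consider the white input model of \cite{gc} with $\mu\le1$. Let $D_1$ be its deviation per tap for APA, and put $b=\rho/(\mu\beta_i)$, with $\beta_i$ as defined there. Equation (35) of \cite{gc} assigns a deviation of at least $b^2$ to an active tap. Equation (37) assigns to an inactive tap a deviation $y^2$ with $y^2+2by\ge D_1$. So either $y^2\ge D_1/2$ or $by\ge D_1/4$. For $K\le L/2$, both cases give
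\[
Kb^2+(L-K)y^2\ge\tfrac13\sqrt{KL}\,D_1 .
\]
The predicted ratio of the ZA-APA error to the APA error is thus at least $\frac13\sqrt{K/L}$ for all $\rho$ and $M$. Formula \eqref{ratio} separates three cases.

\subsubsection{Low Projection Orders}
If $\theta\le1$, which includes every admissible $M\le\sqrt{KL}$, then $J^\star\asymp\sigma^2\sqrt{KL}/T$. The predicted order is correct. At a fixed time constant, neither data reuse nor mixing with APA improves it. The experiments in \cite{gc} use $M=8$ and $\sqrt{KL}\ge64$, so they do not reach the higher orders.

\subsubsection{Intermediate Projection Orders}
Once $M$ exceeds $T\sqrt{K/L}$, the error at a fixed time constant falls like $1/M$, up to the logarithm. By Theorem \ref{t3}, in the asymptotic regime stated there, mixing with APA does not even improve the leading constant of the worst-case error of a tuned ZA-APA. The combination can still be useful when $\rho$ is poorly tuned, which was its original purpose.

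\subsubsection{High Projection Orders}
For $M=\lfloor L/4\rfloor$ and $\nu=\nu_0$, the ratio \eqref{ratio} is of order $(K/L)\ln(1+L/K)$. No admissible choice has smaller order, because $\theta\le\sqrt{L/K}$. The error is then of order $\sigma^2K\ln(1+L/K)/T$. For $K\ll L$ this is the order of the minimax risk of sparse regression from $T$ samples \cite{ggwm}.

On a delay line, take $M=\lfloor L/\ln^5L\rfloor$, $\nu=\nu_0$, $\varepsilon\ge L^{-5}$ and $K\le L/\ln^{13}L$. Theorem \ref{t4} and Lemma \ref{apa} show that ZA-APA achieves a ratio of at most $C(K/L)\ln^6L=o(\sqrt{K/L})$. The square root prediction thus fails by an unbounded factor in both input models.

\section{Conclusions}
For white Gaussian input, constant mixing and $\mu M\le\nu_0$, the worst-case error of the combination of APA and ZA-APA is at least of order $\sigma^2(K/M)\ln(1+\mu M^2/\sqrt{KL})$ in both input models. A tuned ZA-APA attains this order for independent regressors under the hypotheses of Theorem \ref{t2}, and on a delay line under those of Theorem \ref{t4} when $\theta$ exceeds a power of $L$. We have not proved a matching delay line upper bound for smaller $\theta$. Colored input, lower bounds for larger step sizes, and mixing parameters that are correlated with the filter errors also remain open.

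\end{document}
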